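# Space Lower Bounds for Width and ε-Kernels in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial method of Andoni and Nguyen approximates the width of a point set in $[U]^d$, under insertions and deletions, to within any constant factor greater than 1. It uses $O(\log^{d+1}n\log U)$ bits, where $n$ bounds the number of points present at query time. Chan extended the method to ε-kernels.

We prove a matching lower bound for the width in large universes. For every constant $d\ge4$, any randomized constant-factor algorithm needs $\Omega(\log^{d+1}n\log U/(\log\log n)^{d+1})$ bits when $(\log n)^{100(d+2)}\le\log U\le n^{1/200}$. For $n=U$ and $d\ge7$, we prove a lower bound of $(\log U)^{d-6-o(1)}$, so the optimal exponent there is $d\pm O(1)$. Both bounds concern algorithms that handle $U^{O(1)}$ updates with repeated points, and both apply to ε-kernels.

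## 1 Introduction

The *width* of a point set in $\mathbb R^d$ is the smallest distance between two parallel hyperplanes enclosing it. An *ε-kernel* [1] is a subset that preserves the extent in every direction to within a factor $1-\varepsilon$. For constant $d$ and ε, an insertion-only streaming algorithm can maintain a kernel while storing $O(1)$ points [4].

We study the *dynamic* model, in which points of $[U]^d$ are inserted and deleted. Copies of a point are allowed, and multiplicities never become negative. An algorithm keeps $S$ bits between updates and has free randomness and unlimited time. It must succeed with probability $2/3$ at the end of any stream of $U^{O(1)}$ updates that leaves at most $n$ points, counted with multiplicity. Our hard streams have length $O(U^{21d})$. The dimension $d$ and the approximation factor $\alpha>1$ are constants.

**The polynomial method.** Andoni and Nguyen [2] replace a maximum by a sum of $p$-th powers, for an even $p=O(\log n)$. The quantity $2\min_{|\xi|=1,\,b}\big(\sum_s(\xi\cdot s-b)^p\big)^{1/p}$ is within a factor $n^{1/p}$ of the width, and the $O(p^d)$ moments of degree at most $p$ determine it. Storing these modulo $nU^p$ takes
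$$O(\log^{d+1}n\,\log U)\ \text{bits}.$$
Chan [5] added a way to find witnesses, and maintains an explicit kernel in $(\log U)^{2d+3+o(1)}$ words. Both methods pay more logarithmic factors with each dimension, which might appear to be a side effect of using polynomials.

**Our results.** We show that these factors are inherent.

- For $d\ge4$ and $(\log n)^{100(d+2)}\le\log U\le n^{1/200}$, the bound displayed above is optimal up to a factor $(\log\log n)^{d+1}$ (Theorem 10).
- For $d\ge7$ and $n=U$, where that bound is $O(\log^{d+2}U)$, at least $(\log U)^{d-6-o(1)}$ bits are necessary (Theorem 14).

We know of no published lower bound for constant-factor width whose logarithmic exponent grows with $d$. The polynomial lower bounds for dynamic diameter [10, 13] concern general metrics or growing dimension. We do not treat $d\le3$ or the dependence on ε.

**Our approach.** A small algorithm yields a matrix over $\mathbb R/\mathbb Z$, indexed by hyperplanes and points, whose entries are tiny when the point is near the hyperplane. We show that this matrix contains one whose entries depend only on the signed distance between the two. Unless the algorithm is large, this function of the distance behaves like a low-degree polynomial, and cannot grow fast enough to detect an outlier.

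Several tools are borrowed. The reduction adapts the Fourier approach of Hosseini, Lovett, and Yaroslavtsev [8] and Jiang, Liu, and Yu [9] to the equivalence of streaming and sketching [12]. Instances consisting of a cluster and an outlier appear in [10, 13]. We also use a transitivity argument like that of Raz and Safra [14], self-correction [3], differencing of ridge functions [6], the principle that sparse matrices with nonzero diagonal have high rank [7], and spherical harmonics, as in [11].

## 2 From Algorithms to Matrices

### 2.1 Residuals and Symmetries

Let $k=d-1$. Write a point as $p=(x,y)\in\mathbb R^k\times\mathbb R$, and say that it lies *over* $x$. Write a hyperplane as $h=(\theta,b)$, with *slope* $\theta$ and *offset* $b$. Their *residual* is
$$\langle h,p\rangle=\theta\cdot x+b+y .$$
Exchanging points and hyperplanes gives the *dual* of a statement. Put $h^\circ=(0,0)$ and $p_t=(0,t)$.

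A *symmetry* $g=(O,a,a',c)$, with $O$ orthogonal, acts by
$$g(x,y)=(Ox+a,\ y-a'\cdot(Ox+a)-c),\qquad g(\theta,b)=(O\theta+a',\ b-O\theta\cdot a+c).$$
It preserves residuals. Its *size* is $\max\{1,|a|,|a'|,\sqrt{|c|}\}$. Two quadruples $(h,h',p,p')$ are related by a symmetry if they share their four residuals and the lengths $|x-x'|$ and $|\theta-\theta'|$. To see this, move $p$ to the origin, make $\theta=0$, and rotate.

A *matrix* assigns a value $F(h,p)\in\mathbb R/\mathbb Z$ to each pair. We identify $\mathbb R/\mathbb Z$ with $(-\frac12,\frac12]$. Put $F^g(h,p)=F(gh,gp)$. A random matrix is *Λ-stationary* if every symmetry of size $E$ changes its law by $O(E/\Lambda)$ in total variation.

A *random symmetry of scale* Λ has independent uniform $O$, $a$, $a'$, $c$, subject to $|a|,|a'|\le\Lambda$ and $|c|\le\Lambda^2$. Applying one makes any matrix Λ-stationary, because composing with a symmetry of size $E\le\Lambda$ shifts $a,a'$ by at most $E$ and $c$ by $O(E\Lambda)$.

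A *pencil* for points $p,p'$ is a family $h(s)$, $s\in[-A,A]$, whose slope is affine in $s$ and whose residuals at $p$ and $p'$ are constant.

▶ **Lemma 1.** *Let $F$ be Λ-stationary. Fix two pencils for $p,p'$ with the same residuals, whose slopes stay within $\eta A$ of $\theta_0+se$ for a unit vector $e$. Suppose all $x,\theta$ involved are $O(E)$ and all $y,b$ are $O(E^2)$. For any function $|\omega|\le1$, the averages of $\omega(F(h,p),F(h,p'))$ over the two pencils differ by $O(\eta^{1/4}+(E/\Lambda)^{1/2})$ in $L^2$. The dual also holds.*

**Proof.** Expand the square of the difference. Up to $O(E/\Lambda)$, the expected product of the values at $h(s)$ and $h'(s')$ depends only on the distance between their slopes. When $|s-s'|\ge\sqrt\eta A$, this distance is $|s-s'|+O(\eta A)$, and its derivative in $s$ is $\pm1+O(\sqrt\eta)$. Its law is therefore within $O(\sqrt\eta)$ of that of $|s-s'|$, whichever pencils are used. The four terms cancel up to these errors. ◀

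### 2.2 Extracting Characters

Assume that $n\le U$, that $S$ is large, and that $S,\log U\le n^{1/150}$. Put $\delta=n^{-1/100}$ and $D=U^{1/7}$. For a parameter $2\le W\le\log U$, let $w_j=W^j$ and $J=\lfloor\log_WD^{1/4}\rfloor$.

Choose $j\le J$ uniformly and a random symmetry $g$ of scale $D$. Put $h=gh^\circ$ and $w=w_j$. The final input has three parts:

1. A multiset $Y$ of Poisson$(n/2)$ independent *slab points*. Each lies over a uniform $|x|\le D$ and has a uniform residual in $[-w,w]$.
2. The $4k$ *anchors* over $\pm D^2e_i$, with residuals $\pm w$.
3. Possibly, the *outlier* $p=gp_{tw}$, with $t$ uniform in $[3\alpha,4\alpha]$.

We multiply by $D^3$, round, and translate into $[U]^d$.

Put $\beta=\sqrt{1+|\theta|^2}$. Without the outlier, the width is at most $2w/\beta$. With it, consider a unit direction $(\xi_x,\xi_y)$. If $|\xi_x-\xi_y\theta|\ge1/D$, the anchors have extent $\Omega(D)$. Otherwise $|\xi_y|\ge(1-1/D)/\beta$, and the hull contains a vertical segment of length $(3\alpha+1)w$. Rounding changes widths by $O(D^{-3})$ in these units. So an α-approximation detects the outlier.

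▶ **Lemma 2.** *There is a constant $c>0$ with the following property. Let ν be a distribution on $\mathbb Z^N$ or $(\mathbb R/\mathbb Z)^N$. The difference between ν and its shift by $v$ equals $\nu_1+\nu_2$, where $\|\nu_1\|_1\le0.01$, $|\hat\nu_2|\le2|\hat\nu|$, and $\hat\nu_2(\gamma)=0$ whenever $|\gamma\cdot v|\le c$.*

**Proof.** Let χ be 1 on $[-c,c]$, zero outside $[-2c,2c]$, and linear in between. The function $(1-e^{2\pi iz})\chi(z)$ has derivative $O(1)$ and support of length $4c$. By Parseval and Cauchy–Schwarz, its Fourier coefficients have $\ell_1$-norm $O(\sqrt c)$. Let $\nu_1$ be the corresponding combination of shifts of ν by multiples of $v$. ◀

A *signed sum* has coefficients in $\{-1,0,1\}$. We will often choose from a set a maximal sequence whose subset sums are distinct, or well separated, and call it a *basis*. Every element of the set is then equal, or close, to a signed sum of the basis.

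▶ **Lemma 3.** *An $S$-bit algorithm that detects the outlier yields $r_0=2S+15$ functions $\mathbb R^d\to\mathbb R/\mathbb Z$ with the following properties. Let $\Gamma(m)$ be the set of their integer combinations with coefficients in $[-m,m]$.*

*(a) A subset of $\Gamma(n^3)$ with pairwise sup-distances at least $1/n$ has at most $2^{r_0}$ elements.*

*(b) There are $\gamma_{j,h}\in\Gamma(r_0^5)$, each with mean absolute value at most $\delta^{45}$ on its slab points, such that $|\gamma_{j,h}(p)|=\Omega(1/(S\log S))$ with probability at least $1/16$ over $(j,h,p)$.*

**Proof.** Let $N=U^d$ and $B=N^{10}$. The stream starts with $B$ blocks. Block $i$ inserts a vector $Z_i$ whose multiplicities at the $N$ grid points are independent Binomial$(B,\frac12)$. A last block performs the updates $Y-\sum Z_i$ or $Y+1_p-\sum Z_i$ in a fixed order, and inserts the anchors.

Condition on the algorithm's coins and its states after the first $B$ blocks. The $Z_i$ remain independent. Let ν be the conditional law of $-\sum Z_i$. Call a block *good* if its state transition had probability at least $2^{-S}/100$. Each block is good with probability at least $0.99$, so at least half are good with probability at least $0.98$.

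The algorithm distinguishes the two cases with advantage $1/3-o(1)$. We can therefore fix coins and states such that half the blocks are good and at least $1/8$ of the triples $(j,h,p)$ are *visible*. This means that the law of $Y-\sum Z_i$ and its shift by $1_p$ are at total variation distance at least $1/8$.

*Packing.* Let $V$ be the difference of two independent conditioned copies of $Z_i$, for a random good $i$. For $\gamma\in(\mathbb R/\mathbb Z)^N$, put $\rho(\gamma)^2=\frac12\mathbb E|1-e^{2\pi i\gamma\cdot V}|^2$. Then ρ is subadditive, and $|\hat\nu(\gamma)|\le e^{-B\rho(\gamma)^2/4}$.

Take $m$ vectors with $\rho\le1/4$ and pairwise sup-distances at least $N^{-4}$. The law of $V$ is at most $10^44^S$ times its unconditioned law, whose characteristic function is $\prod_v\cos^{2B}(\pi\gamma_v)$. Hence
$$\tfrac34m^2\le\mathbb E\Big|\sum_\gamma e^{2\pi i\gamma\cdot V}\Big|^2\le10^44^S\big(m+m^2e^{-N^2}\big),$$
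and $m\le2^{r_0}$.

On $\Gamma_0=\{\gamma:|\hat\nu(\gamma)|\ge e^{-N^2}\}$ we have $\rho\le2N^{-4}$. So $\Gamma_0$ has a basis of length at most $r_0$, to precision $N^{-4}$. Pad it with zeros to get $\gamma^1,\dots,\gamma^{r_0}$. View these as functions on $\mathbb R^d$ through the rounding, extended by zero. All of $\Gamma(n^3)$ has $\rho\le1/4$, which proves (a).

*Detection.* Let $\Phi(v)=(\gamma^i\cdot v)_i$. If $\|v\|_1\le2n$ and $\|\Phi(v)\|_\infty\le c/(2r_0)$, then $|\gamma\cdot v|\le c$ throughout $\Gamma_0$. The support of ν has size $e^{O(N\log N)}$, so by Lemma 2, shifting ν by $v$ changes it by at most $0.01$ in total variation.

Let ξ have $r_0$ independent coordinates, each with the Fejér density of order $r_0^3$. Then $\|\xi\|_\infty\le c/(4r_0)$ with probability $1-o(1)$. For a visible triple, $\Phi(Y)+\xi$ and its shift by $\Phi(1_p)$ are at distance at least $0.1$. Otherwise, coupling them and using the previous paragraph would contradict visibility.

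Their densities have $2^{O(S\log S)}$ frequencies. Lemma 2 therefore gives $\gamma\in\Gamma(r_0^3)$ with $|\gamma(p)|>c$ and
$$\exp\big(-\tfrac n2\,\mathbb E_{\rm slab}(1-\cos2\pi\gamma)\big)\ge2^{-O(S\log S)}.$$
Thus $\mathbb E_{\rm slab}|\gamma|^2=O(S\log S/n)$.

For each $(j,h)$, the coefficient vectors satisfying this last bound have an exact basis of length $O(S\log S)$, by counting. At a visible $p$, some basis element has absolute value $\Omega(1/(S\log S))$. So does a random subset sum, with probability at least $1/2$. Let $\gamma_{j,h}$ be the best subset sum. ◀

### 2.3 The Matrix

▶ **Lemma 4.** *There are $r=O(S\log S)$ and a random matrix $F$ such that:*

*(a) $F$ is $D^{3/4}$-stationary.*

*(b) $\mathbb E|F(h^\circ,p_t)|\le\delta^{45}$ for uniform $t\in[-1,1]$, and $\Pr[|F(h^\circ,p_t)|\ge1/r]\ge1/32$ for uniform $t\in[3\alpha,4\alpha]$.*

*(c) Any $r$ rows have a nontrivial signed sum that vanishes modulo 1.*

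*(d) Suppose $U\ge n^{10}$. Let $\mathcal D$ be an independent random distribution on $\{|x|\le D^{1/4}\}$, whose law is fixed in advance. There are a random integer $I$ with $\mathbb EI=O(1+S\log W/\log U)$, a set of* calm *hyperplanes, and a set of* exceptional *points such that:*

- *If $|\theta|\le D^{1/4}$, $|\theta\cdot x|\le\frac14$ on the support of $\mathcal D$, and $b$ is uniform in $[0,\frac14]$, then $(\theta,b)$ is calm with probability at least $1-\delta^{10}$.*
- *If $x\sim\mathcal D$ and $y$ is uniform in $[-W/2,W/2]$, then $(x,y)$ is exceptional with probability at most $\delta^{10}$.*
- *The integer combinations of calm rows with coefficients of $\ell_1$-norm at most $\delta^{-3}$ fall into $2^I$ classes. Members of a class differ by at most $2\delta^{10}$ at every nonexceptional point.*

**Proof.** For a value of $j$ chosen below, put
$$F(\theta,b;x,y)=\gamma_{j,\,g(w\theta,wb)}\big(g(x,wy)\big).$$
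Part (a) holds since $w\le D^{1/4}$. Part (c) follows by counting subset sums of coefficient vectors. Part (b) holds for at least $1/32$ of the values $j$.

For (d), let $\|\gamma\|_i$ be the mean of $|\gamma(g(x,y))|$ over $x\sim\mathcal D$ and uniform $|y|\le w_i/2$. Call $\gamma\in\Gamma(n)$ *$j$-quiet* if $\|\gamma\|_i\le\delta^{22}$ for all $i\le j$. Let $G_j$ be a largest set of $j$-quiet functions with pairwise $\|\cdot\|_{j+1}$-distances above $\delta^{21}$.

Consider two sums that each take one term from every $G_i$, and whose terms first differ at index $j$. Their $\|\cdot\|_{j+1}$-distance is at least $\delta^{21}-2J\delta^{22}\ge1/n$. Lemma 3(a) gives
$$\sum_j\log_2|G_j|\le r_0 .$$
So some $j$ satisfying (b) has $\mathbb E\log_2|G_j|=O(S/J)$. Put $I=\lceil\log_2|G_j|\rceil$.

Every $j$-quiet function is within $\delta^{21}$ of a member of $G_j$, which names its class. The differences between functions and their class members have a basis of length at most $r_0$, to sup-precision $1/n$. They are thus all bounded pointwise by one function of mean at most $\delta^{20}$. Call a point exceptional where this function exceeds $\delta^{10}$.

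Finally, call a row calm if its norms for $i\le j$ are all at most $\delta^{25}$. The combinations in question are then quiet. By (a), (b), and Markov's inequality, the random row in the statement fails to be calm with probability $O(J\delta^{20})$. ◀

## 3 A Tight Bound for Large Universes

Let $d\ge4$ and $L=\log n$. Set
$$\Delta=\lceil L^{d+2}\rceil,\quad T=\Delta^2,\quad W=8T,\quad\kappa=\Delta^{-20},\quad\mu=2^{-\Delta^{24}},\quad M=2^{\Delta^{90}} .$$
Assume $\Delta^{91}\le\log U\le n^{1/200}$. We may also assume $\log U\le S\le L^{d+1}\log U$, so that $\mathbb EI=o(\Delta)$.

Call a quantity *negligible* if it is $M^{-\Omega(1)}$. It stays negligible when multiplied by $\mu^{-O(1)}$. All coordinates below are $M^{O(1)}$, so all stationarity errors are negligible. In particular, Lemma 4(d) can be used after a symmetry. We will use three laws for $\mathcal D$, none depending on the algorithm, and we apply Lemma 4 to their mixture.

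### 3.1 Few Types

▶ **Lemma 5.** *Let $\mathcal P$ and $\mathcal H$ be random distributions of points and hyperplanes, independent of $F$, with $|\theta\cdot x|\le\frac14$ and $|y|,|b|\le T+2$ on their supports. Suppose that the $x$-marginal of $\mathcal P$ has one of the three laws. With probability $1-O(\kappa)$, a point $p\sim\mathcal P$ satisfies*
$$\Pr_{p'\sim\mathcal P}\Big[\mathbb E_{h\sim\mathcal H}|F(h,p)-F(h,p')|=O(\delta^9)\Big]\ge\mu .$$
*The dual conclusion holds under the same hypotheses.*

**Proof.** Pick $u\in[0,\frac14]$ uniformly. Apply Lemma 4(d) after each vertical translation by $u+i/4$, for $|i|\le5T$. Assign each row to the translation that puts its offset in $[0,\frac14)$.

The noncalm rows, and the points that are exceptional for some $i$, have expected measure $O(T^2\delta^{10})$. With probability $1-O(\kappa)$, both measures are at most $\delta^9$ and the values $I$ sum to at most $\Delta^{23}$.

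For each $i$, the calm rows have a basis of length at most $I$, to precision $2\delta^{10}$ on nonexceptional points. The *type* of a calm row consists of $i$ and its signed sum. The type of a nonexceptional point is its list of basis values, rounded to multiples of $1/n$. There are at most $\kappa/\mu$ types, and equal types imply mean distance $O(\delta^9)$. Types of measure below μ have total measure at most κ. ◀

### 3.2 Rows Are Ridge Functions

Lemma 5 finds similar points along a line. We now extend this similarity to a full-dimensional region, whose shape lets us apply Lemma 1 to triples of points.

Put $A=M^6$, $B=M^4$, $H=M^9$, and
$$\mathcal X=[-A,A]\times[-B,B]^{k-2}\times[-M,M].$$
Let Θ be $\mathcal X$ with its coordinates reversed. A *random flag with residual $t$* consists of a uniform $h\in\Theta\times[-H,H]$ and the point $p$ with residual $t$ over a uniform $x\in\mathcal X$. Since $|\theta\cdot x|=O(B^2)$, the point $p$ is uniform in $\mathcal R=\mathcal X\times[-H,H]$ and independent of θ, up to negligible error. So this distribution is essentially self-dual.

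▶ **Lemma 6.** *Fix a set of points, a segment in $2\mathcal X$ parallel to $e_2$ of length $\ell\ge1/M$, and two functions $u_1,u_2$ on the segment bounded by $\ell B/\sqrt M$. Let $(\theta_2,b)$ be uniform in $[-B,B]\times[-H,H]$, with the rest of $h$ fixed. Consider the frequency of the set among the points over the segment that have residual $u_i$. The two frequencies differ negligibly in expectation.*

**Proof.** Expand the squared difference. Two random positions on the segment are at least $\ell M^{-1/4}$ apart, except with negligible probability. Replacing their residuals by zero then amounts to translating $(\theta_2,b)$ by $(O(BM^{-1/4}),O(B^2M^{-1/4}))$. So the four terms agree up to negligible error. ◀

Put $\mu_0=\mu/16$ and $K=\mu^{-d-2}$. A *step function* is constant on each interval $[i\mu_0,(i+1)\mu_0)$.

▶ **Lemma 7.** *There are a random coloring $c$ of the points by $\{0,\dots,K\}$ and step functions $f_{h,i}$ with the following property. An independent random flag with uniform residual $t\in[-T,T]$ satisfies*
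$$|F(h,p)-f_{h,c(p)}(t)|\le\delta^7$$
*with probability $1-O(\kappa)$. Dually, there are a coloring $c'$ of the hyperplanes and step functions $f'_{p,i}$.*

**Proof.** Given $p,p'$, choose $s\in[-A,A]$, $|t|\le T+1$, and $|u|\le2\mu_0$ uniformly. Let $h$ have slope of the form $(\theta_1,0,\dots,0,s)$ and residuals $t,t+u$ at $p,p'$. Call $p'$ a *twin* of $p$ if $\mathbb E_h|F(h,p)-F(h,p')|\le\delta^8$.

*Most points have many twins.* Let $p^0$ be uniform in the slice $x_1=0$ of $\mathcal R$, and let $v$ be uniform in κ times this slice. Let $\mathcal P$ be uniform on the segment with endpoints $p^0\pm(Ae_1+v)$.

Let $\mathcal H$ have slopes $(\lambda(s)+\zeta,0,\dots,0,s)$, where $\lambda(s)$ makes the residual constant on the segment when $\zeta=0$. Its parameters are chosen uniformly: $s$ in $[-A,A]$, the residual at $p^0$ in $[-T-2,T+2]$, an integer $i$ in $[0,\Delta^{24}+2]$, and ζ subject to $|\zeta|\le2^{-i}/(4A)$.

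After a symmetry, Lemma 5 applies. This construction and its dual define two of our three laws. Discard the $p'$ with $|x_1-x_1'|<\mu A/2$, which have measure at most $\mu/2$. For the others, the distribution of $h$ in the definition of twins is at most $O(\Delta^{24})$ times $\mathcal H$. So with probability $1-O(\kappa)$, the twins of $p$ have $\mathcal P$-measure at least $\mu/2$.

The point $p$ is uniform in $\mathcal R$ up to error $O(\kappa)$. Given $p$ away from the boundary, the remaining $p'$ have density at most $(\kappa\mu/2)^{1-d}$ relative to the uniform law. Hence, with probability $1-O(\kappa)$, the twins of $p$ fill a $\mu^{d+1}$ fraction of $\mathcal R$.

Choose $K$ independent uniform *centers* in $\mathcal R$. Let $c(p)$ be the index of the first center that is a twin of $p$, or 0 if there is none. Color 0 has probability $O(\kappa)$.

*Transitivity.* Let $p,\tilde p$ lie over independent uniform points of $\mathcal X$, with heights $O(H)$. Take a pencil with residuals $t,t+u$ at these points, where $|u|\le\mu_0$, whose slopes stay within $AM^{-1/3}$ of $se_k$. Suppose these choices are independent of $F$ and the centers. We claim that whenever $c(p)=c(\tilde p)\ne0$,
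$$\operatorname*{avg}_{s,\ |t|\le T}|F(h,p)-F(h,\tilde p)|\le O(\delta^8)+\mathrm{Err},\tag{1}$$
where $\mathrm{Err}\ge0$ has negligible expectation.

Fix a center, and choose $|u'|\le\mu_0$ uniformly. Solve for slopes $(\theta_1,\theta_2,0,\dots,0,s)$ that give residuals $t,t+u,t+u'$ at $p$, $\tilde p$, and the center. Here we use $k\ge3$. Except with negligible probability, this $2\times2$ system has determinant at least $AB/\sqrt M$ in absolute value, and then $|\theta_1|,|\theta_2|=O(M^{5.5})$.

Apply the triangle inequality on this common pencil. By Lemma 1, its three averages can be replaced by those on the given pencil and on the two pencils defining twins. Summing the errors over the $K$ centers proves (1).

*Profiles.* Given a random flag, choose $\tilde p$ over an independent $\tilde x\in\mathcal X$, with residual $t+u$ uniform in the same step interval as $t$. Let ω be the frequency of the color $c(p)$ among such $\tilde p$. Define $f_{h,i}$ on this interval to be the best approximation to $F(h,\cdot)$ on color $i$. Colors of frequency below $\kappa/K$ have total probability at most κ. By Markov's inequality, it therefore suffices to show
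$$\mathbb E\,\frac{1[c(p)=c(\tilde p)\ne0]\ |F(h,p)-F(h,\tilde p)|}{\max\{\omega,\kappa/K\}}=O(\delta^8).\tag{2}$$

We may assume $|x_2-\tilde x_2|\ge BM^{-1/3}$. Generate $h$ as follows. Take a uniform $\dot h=(\dot\theta,\dot b)$ with $\dot\theta_k=0$, and a uniform $s\in[-A,A]$. Put
$$v=e_k-\frac{x_k-\tilde x_k}{x_2-\tilde x_2}\,e_2,\qquad h=(\dot\theta+sv,\ \dot b+t-sv\cdot x).$$
This changes the law of $h$ negligibly. Now $p,\tilde p$ have residuals $0,u$ to $\dot h$, regardless of $s$ and $t$. By Lemma 6, we may replace ω by the frequency $\dot\omega$ of $c(p)$ among the points with residual $u$ to $\dot h$.

The law of $(t,u)$ is at most twice the uniform law on $[-T,T]\times[-\mu_0,\mu_0]$. Pass to that law, and average over $s,t$ first, using (1). The remaining factor $1[c(p)=c(\tilde p)]/\max\{\dot\omega,\kappa/K\}$ has mean at most 1. This proves (2).

The dual proof is identical. ◀

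### 3.3 A Single Profile

The color classes may be sparse, but at most scales they are evenly spread. This lets us extract a submatrix that depends on the residual alone.

Put $\tau=\Delta^{-5}$. Let $Z=[0,\frac1{8k}]^d$ be a box of hyperplanes, and let $Z'=[0,1]^k\times[-T/2,T/2]$ be a box of points.

▶ **Lemma 8.** *There are a function $f:\mathbb R\to\mathbb R/\mathbb Z$, a set $\mathcal Z\subseteq Z$ of relative measure at least $1-\tau$, and an integer $I=O(S\log L/\log U)$ such that:*

*(a) $|f|\le\delta^5$ on $[-1,1]$ outside measure τ, and $|f|\ge\delta$ on a subset of $[3\alpha,4\alpha]$ of measure $\Omega(1)$.*

*(b) The sums $\sum a_zf(\langle z,\cdot\rangle)$, with at most Δ terms $z\in\mathcal Z$ and integers $0\le a_z\le1/\delta$, fall into $2^I$ classes. Two sums in a class differ by at most $\delta^5$ on $Z'$, outside measure $2\Delta\tau$.*

**Proof.** Take a random flag $(h_*,p_*)$ with residual 0. Put $\mu_1=\kappa\mu_0$ and $\lambda=\mu_1^{-3i}$, for a uniform integer $1\le i\le\Delta^{65}$. Then $\lambda=M^{o(1)}$.

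We use local coordinates. The *position* $(x,y)$ denotes the point over $x_*+\lambda x$ with residual $y$ to $h_*$. The position $(\theta,b)$ denotes the hyperplane with slope $\theta_*+\theta/\lambda$ and residual $b$ at $p_*$. Residuals are unchanged. The *cell* of a position is the cube of side $\mu_1$ with that corner.

Consider the colors of the points on $h_*$, and the grids on $\mathcal X$ with sides $\lambda\mu_1^2$ and $\lambda/\mu_1$. As $i$ varies, these grids form one nested sequence. By the chain rule, the mutual information between the color and the fine cube, given the coarse cube, averages at most $\log(K+1)/\Delta^{65}$. By Pinsker's inequality, their color distributions differ by $O(\kappa)$ in expected total variation.

Let π be the color distribution of the coarse cube containing $x_*$. Take a position with $|x|=O(1)$ and $|y|\le T$. The projection of its cell lies in that coarse cube with probability $1-O(\mu_1)$, and is a union of fine cubes up to an $O(\mu_1)$ fraction. Lemma 6 accounts for its height. So the color distribution of the cell is within $O(\kappa)$ of π in expectation. Dually, we get a distribution $\pi'$ for hyperplanes.

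Draw one color from π and, independently, one from $\pi'$. In each cell choose a uniform representative, $p_{z'}$ or $h_z$, of the drawn color, or an arbitrary one if that color has measure zero there. Use one random seed for points and another for hyperplanes. For any given positions, $(h_z,p_{z'})$ can be coupled with a pair of independent uniform members of the two cells, failing with probability $O(\kappa)$. Given its residual, the latter pair is a random flag up to negligible error.

Let $z_0=(e_1,0)$. Let $f$ be the step function of Lemma 7 for $h_{z_0}$ and the drawn point color. Take uniform $z=(\theta,b)\in Z$ and $z'\in Z'$, and put $t=\langle z,z'\rangle$. With $\xi=b/(1-\theta_1)$, the position $z''=(\xi e_1,t-\xi)$ has residual $t$ to both $z$ and $z_0$.

The actual residuals of the representatives are $t+O(\mu_1)$, so they lie in one step interval with probability $1-O(\kappa)$. Lemma 7, its dual, and Lemma 7 again give
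$$F(h_z,p_{z'})\approx F(h_z,p_{z''})\approx F(h_{z_0},p_{z''})\approx f(t),\tag{3}$$
with total error $5\delta^7$ and failure probability $O(\kappa)$.

By (3) and Lemma 4(b), part (a) holds with constant probability. Now apply Lemma 4(d) at $(h_*,p_*)$, with $\mathcal D$ uniform on $[0,\lambda]^k$. This is our third law. With probability $1-O(\kappa)$, the row $h_z$ is calm and $p_{z'}$ is not exceptional.

By Markov's inequality, we can fix all the randomness so that (a) holds, $I=O(\mathbb EI)$, and the failures occupy an $O(\kappa)$ fraction of $Z\times Z'$. Let $\mathcal Z$ consist of the $z$ whose failures have measure at most τ in $Z'$. The classes of Lemma 4(d) give (b). ◀

### 3.4 Counting Combinations

▶ **Lemma 9.** *In Lemma 8, $I=\Omega(L^{d+1}/\log^dL)$.*

**Proof.** Let $q=\lfloor cL/\log L\rfloor$ for a small constant $c$, and suppose that $2^I<\delta^{-q^d}$. In particular, $I<\Delta$. Write $X^s$ for translation by $s$. Say that an integer combination $Q$ of translations *kills* $f$ if $|Qf|\le\delta^{5-o(1)}$ on $[-T/3,T/3]$, outside measure $O(\Delta^2\tau)$.

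*An almost-period.* Fix a slope for which the set $\mathcal B$ of offsets in $\mathcal Z$ has relative measure at least $1-\tau$. Some interval of length $L^{-4}$ contains $2^I+1$ members of $\mathcal B$ that are at least $2^{-I-2}L^{-4}$ apart. Two of them are in the same class. So $X^s-1$ kills $f$ for some $s$ with
$$2^{-I-2}L^{-4}\le s\le L^{-4}.$$
Let ℓ be a multiple of $s$ in $[L^{-4},2L^{-4}]$.

*A recurrence.* Consider a $q\times\dots\times q$ grid with spacing $\sqrt\ell$ in each slope coordinate and ℓ in the offset. Since $q^d\tau=o(1)$, some translate of it lies in $\mathcal Z$. By pigeonhole, there is a nonzero relation $\sum a_zf(\langle z,\cdot\rangle)\approx0$ on this grid, with $|a_z|\le1/\delta$.

Choose a slope $\theta^*$ that has a nonzero coefficient. For each coordinate $i\le k$ and each grid value $v\ne\theta_i^*$, take the difference of the relation along the vector $\sqrt\ell\,(e_i,-v)$. This removes every term with $\theta_i=v$, so in the end only slope $\theta^*$ remains.

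The differences multiply the error by at most $2^{kq}=\delta^{-o(1)}$. They involve only $O(q^{k+2})=O(\Delta)$ distinct shifts. Hence $f$ is killed by
$$Q=P_0(X^\ell)\prod_{i=1}^{k(q-1)}(X^{j_i\ell}-1),$$
where $1\le j_i<q$ and $P_0$ is a nonzero integer polynomial of degree below $q$. The operator $Q$ has $O(q^2)$ terms, span $o(1)$, and $\ell_1$-norm at most $\delta^{-1-o(1)}$.

*Removing the exceptional sets.* Draw Δ independent uniform offsets from $\mathcal B$. Two of their subset sums are in the same class. Solving for one term gives a random signed sum $P$ of translations with $|Pf-f|\le\delta^5$ outside measure $2\Delta\tau$. Each translation in $P$ is a difference of two drawn offsets. So for a fixed $t$ and a fixed set $E$, the expression $Pf(t)$ evaluates $f$ in $E$ with probability $O(\Delta^2|E|)$.

For independent $P,P'$ and any $|t|\le T/4+1$, it follows that
$$Pf(t)\approx PP'f(t)=P'Pf(t)\approx P'f(t)$$
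with probability $1-O(\Delta^{-2})$. So there is a value $f^*(t)$ within $2\Delta\delta^5$ of $Pf(t)$ with this probability.

Similarly, $Qf^*(t)\approx QPf(t)=PQf(t)\approx0$ with positive probability. The same argument applies to $X^s-1$, and to the identity on $[-\frac12,\frac12]$. Thus for *every* $|t|\le T/4$,
$$|Qf^*(t)|\le\delta^3,\qquad|f^*(t+s)-f^*(t)|\le\delta^4,$$
and $|f^*|\le\delta^4$ on $[-\frac12,\frac12]$. Also $f^*\approx f$ outside measure $o(1)$, so $|f^*(t_0)|\ge\delta/2$ for some $t_0\in[3\alpha,4\alpha]$.

*Lifting to the reals.* On $t_0+s\mathbb Z$, lift $f^*$ to a real function $u$ whose steps are at most $\delta^4$ and which is near 0 on $[-\frac12,\frac12]$. Then $Qu$ is everywhere within $\delta^3$ of an integer, changes by $o(1)$ per step, and is $o(1)$ near the origin. So $|Qu|\le\delta^3$ as a real inequality. Moreover,
$$|u|=O(T/s)\le2^\Delta L^{O(1)}.$$

*Solving the recurrence.* Factor $P_0$ over $\mathbb C$. Write the factor for a root $|z|\ge1+\ell$ as $X^\ell/z-1$, and keep the other factors monic. The leftover scalar has modulus at least 1. For any function $v$,
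$$v=(X^\ell/z)^mv-\sum_{i<m}(X^\ell/z)^i(X^\ell/z-1)v .$$
Take $m=\lceil4\Delta/\ell\rceil$, and let $v$ be any partial product of the factors applied to $u$. The first term is then at most $e^{-2\Delta}2^{\Delta+O(q)}\le\delta^3$. So removing one such factor multiplies our bound by $O(1/\ell)$ and shortens its range by $O(\Delta)$. The total shortening is $O(q\Delta)=o(T)$.

Each remaining factor has the form $X^{j\ell}-z$ with $|z|<1+\ell$. All partial products applied to $u$ are at most $2^{O(q)}\delta^4$ on $[-\frac12,0]$. We remove such a factor by running its recurrence forward to $4\alpha$, which again multiplies the bound by $O(1/\ell)$.

Altogether, $|u(t_0)|\le\delta^3L^{O(q)}\le\delta^2$ if $c$ is small enough. This is a contradiction. ◀

Lemmas 8 and 9 together give our main result.

▶ **Theorem 10.** *Let $d\ge4$ and $\alpha>1$ be constants, and let $(\log n)^{100(d+2)}\le\log U\le n^{1/200}$. Consider streams of $U^{O(1)}$ updates, with repeated points allowed, that leave at most $n$ points. Any randomized α-approximation algorithm for the width on such streams uses*
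$$\Omega\!\left(\frac{\log^{d+1}n\,\log U}{(\log\log n)^{d+1}}\right)\ \text{bits},$$
*and $O(\log^{d+1}n\log U)$ bits suffice deterministically.*

## 4 An Alternative Argument for Small Universes

When $n=U$, the color classes above are too sparse for Lemma 1. We average entries instead of selecting them, at the cost of a constant number of dimensions.

We reset the parameters. Let $d\ge7$, $m=d-4$, and $L=\log U$. Suppose that $S\le L^{d-6-\Omega(1)}$. Then
$$q=\big\lceil(2r(m-2)!)^{1/(m-2)}\big\rceil\le L^{1-2\eta}$$
for a constant $0<\eta<0.1$. Put $\sigma=\exp(-L^{1-\eta})$, $\tau=c/q^2$ for a small constant $c$, and $\kappa=\tau/L$. The symbol $\lesssim$ hides factors $L^{O(1)}$. For $\frac12\le T\le5\alpha$, define
$$a(t)=\mathbb E|F(h^\circ,p_t)|,\quad\operatorname{mass}(T)=\int_{-T}^Ta(t)\,dt,\quad\operatorname{dens}(T,\vartheta)=\int_{-T}^T\Pr[|F(h^\circ,p_t)|>\vartheta]\,dt .$$

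We start with the matrix of Lemma 4, regarded as Λ-stationary for $\Lambda=\sqrt D$. We will zero rows and columns and apply independent random symmetries of total size $O(\sqrt D)$, always keeping $\Lambda\ge D^{1/4}$. These operations preserve Lemma 4(c). They also preserve $\operatorname{mass}(1)\le\sigma$, since the original matrix is $D^{3/4}$-stationary. Lemma 4(c) implies:

> (∗) If $|F(h_i,p_i)|>r\vartheta$ for $i=1,\dots,r$, then $|F(h_j,p_i)|>\vartheta$ for some $i\ne j$.

### 4.1 Removing Large Entries

▶ **Lemma 11.** *Suppose $\operatorname{dens}(T,\vartheta)\le\beta$, where $\sigma\le\beta\le e^{-\sqrt L/2}$. We can achieve $\operatorname{dens}(T-2\kappa,r\vartheta)\le\beta^{1.3}$, while multiplying Λ by $\beta^{24}$ and lowering each $a(t)$, $|t|\le5\alpha$, by $O(\beta^{0.1})$.*

**Proof.** Call an entry *large* if its absolute value exceeds ϑ. Let $A=\beta^{12}\Lambda$. Let $\mathcal I,\mathcal I'$ be independent translates of $[-A,A]$ by uniform amounts in $[-A,A]$. Let $R(h,x)$ be the density of large entries among the points over $x+\mathcal Ie_1$, integrated over residuals $|t|\le T$. Define $R'(p,\theta)$ dually, using the slopes $\theta+\mathcal I'e_2$.

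Zero the rows with $R(h,0)>\beta^{0.9}$ and the columns with $R'(p,0)>\beta^{0.9}$. Then apply a random symmetry of scale $\beta^{24}\Lambda$. Markov's inequality bounds the loss in $a(t)$.

For $|x|\le\beta^{24}\Lambda$, Lemma 1 shows that $R(h,x)-R(h,0)$ has $L^2$-norm $O(\beta^3)$, and likewise for $R'$. It therefore suffices to bound the density of the *remaining* entries of the old matrix. These have $|F(h,p)|>r\vartheta$ and $R(h,x),R'(p,\theta)\le2\beta^{0.9}$, where $x$ and θ are those of $p$ and $h$.

For $|t_0|\le T-\kappa$, take the submatrix with columns $(se_1,t_0+y)$ and rows $(s'e_2,b)$, where $|s|,|s'|\le A$ and $|y|,|b|\le\kappa/2$. Seen from a random entry, its two segments are distributed as $\mathcal I,\mathcal I'$. Let $\beta_1$ and $\beta_2$ be its densities of large and remaining entries. Then $\mathbb E\beta_1\lesssim\beta$.

Draw $r$ remaining entries independently. Their row and column marginals have density $\lesssim\beta^{0.9}/\beta_2$. By (∗), $1\lesssim\beta_1\beta^{1.8}/\beta_2^2$. Hence $\mathbb E\beta_2\lesssim\beta^{1.4}$. Integrating over $t_0$ finishes the proof. ◀

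### 4.2 Small Entries Behave like a Polynomial

Let $A=\sqrt\Lambda$ and $V=\operatorname{span}(e_4,\dots,e_k)$, which has dimension $m$. For $u,v\in V$, consider
$$p=(se_1+u,0),\qquad h=(s'e_2+v,0),\qquad|s|,|s'|\le A .$$
Their residual is $u\cdot v$. Given $t_1,t_2,t_3=O(1)$, choose uniform $s_0,s_0'\in[-A,A]$ and put
$$h_0=(s_0'e_2+(t_3-t_1-t_2)e_3,\ t_1),\qquad p_0=(s_0e_1+e_3,\ t_2).$$
The residuals of $(h_0,p)$, $(h,p_0)$, $(h_0,p_0)$ are $t_1,t_2,t_3$. Treating entries as real numbers, define
$$G(u,v)=\operatorname*{avg}_{s,s'}F(h,p)F(h_0,p)F(h,p_0)F(h_0,p_0),\qquad G_1(u,v)=\operatorname*{avg}_{s,s'}|F(h,p)| .$$

By Lemma 1, changing just one of $u,v$ while preserving $u\cdot v$ changes either average by $O(\Lambda^{-1/8})$ in $L^2$. For unit vectors with $v\cdot v'\ge0$, the vector $t(v+v')/(1+v\cdot v')$ has inner product $t$ with both. Passing through a unit vector at angle at most $\pi/2$ from both $v$ and $e_4$, five such changes give
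$$\|G(u,v)-G((u\cdot v)e_4,e_4)\|_2\le\sigma^{10}\qquad(|u|=O(1),\ |v|=1).\tag{4}$$
The same holds for $G_1$.

▶ **Lemma 12.** *If $\operatorname{dens}(T,1/(2r))\le\sigma$, then $\operatorname{mass}(T-7\kappa)\lesssim\sigma^{1/40}$.*

**Proof.** We may assume $T\ge1$. Consider any submatrix in which the entries exceeding $1/(2r)$ in absolute value have expected density $\lesssim\sigma$. The rows where this density is at most $\sqrt\sigma$ have a basis modulo 1 of length below $r$. A resulting relation holds over $\mathbb R$ in every column where all its terms are at most $1/(2r)$ in absolute value. So the submatrix has a real rank-$r$ approximation with expected mean squared error $\lesssim\sqrt\sigma$.

Put $f(t)=G(te_4,e_4)$. The kernel $G$ arises from $F$ by bounded weighting and averaging of rows and columns. By (4), the kernel $f(Tu\cdot v)$ on the unit sphere of $V$ therefore also has such an approximation.

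By the Funk–Hecke formula (see [11]), this kernel acts as a scalar on the spherical harmonics of each degree $l$. These have dimension at least $l^{m-2}/(m-2)!$, which is at least $2r$ for $l\ge q$. A rank-$r$ operator can thus capture at most half of the squared norm in degrees $l\ge q$. The lower degrees form a polynomial in $u\cdot v$. Hence $f$ is approximated by a polynomial of degree below $q$, with expected squared error $\lesssim\sqrt\sigma$ under the weight $(1-t^2/T^2)^{(m-3)/2}$.

We have $\mathbb E\int_{-1}^1f^2=O(\sigma)$. On $[-T,T]$, a polynomial of degree below $q$ is at most $e^{O(q)}=\sigma^{-o(1)}$ times its $L^2$-norm on $[-\frac12,\frac12]$. So $\Psi(t,t_1,t_2,t_3)=\mathbb Ef(t)$ satisfies
$$\int_{|t|\le T-\kappa}|\Psi|\,dt\le\sigma^{0.2}.\tag{5}$$

It remains to rule out cancellation of signs. For $|t_0|\le T-4\kappa$, take the submatrix with columns $(se_1+x_3e_3,t_0+y)$ and rows $(s'e_2+\theta_3e_3,b)$, where $x_3,\theta_3,y,b\in[0,\kappa]$. Let $\lambda_i$ be its singular values as an operator between probability spaces. Then $\sum\lambda_i^4$ is the mean product of the four entries in two random rows and columns.

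Condition on the small coordinates. As in Lemma 1, the lengths $|x-x'|$ and $|\theta-\theta'|$ have nearly the same law as in the definition of Ψ. So the expected product is Ψ of the four residuals, up to $\sigma^{10}$.

The two values of $x_3$ are within $\sigma^{0.1}$ with probability $\lesssim\sigma^{0.1}$. Otherwise the four residuals have joint density $\lesssim\sigma^{-0.1}$, since their Jacobian with respect to $(y,y',b,\theta_3)$ is $\pm(x_3-x_3')$. By (5), $\mathbb E\sum\lambda_i^4\lesssim\sigma^{0.1}$. Together with the rank-$r$ approximation, this gives $\mathbb E\sum\lambda_i^2\lesssim\sigma^{0.05}$. Apply Cauchy–Schwarz and integrate over $t_0$. ◀

▶ **Lemma 13.** $\operatorname{mass}(Te^{2\tau})\lesssim(\sigma+\operatorname{mass}(T))^{1/4}$.

**Proof.** Since $q^{m-1}\ge r$, there are unit vectors $v_1,\dots,v_r\in V$ with pairwise inner products in $[\frac12,e^{-2\tau}]$. Suppose $a=a(t)\ge\sigma$. By (4), with probability at least $a/2$, all the averages $G_1(tv_i,v_i)$ are at least $a/3$.

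In that event, each of these $r$ blocks has density at least $a/3$ of entries exceeding $a/6$ in absolute value. Draw one such entry from each block, independently. Then (∗) gives $\sum_{i\ne j}G_1(tv_i,v_j)\gtrsim a^3$. In all cases, therefore,
$$a(t)^4\lesssim\sigma+\sum_{i\ne j}a(t\,v_i\cdot v_j).$$
Integrate over $t$ and apply Hölder's inequality. ◀

### 4.3 Putting the Steps Together

▶ **Theorem 14.** *Let $d\ge7$ and $\alpha>1$ be constants. Consider streams of $U^{O(1)}$ updates, with repeated points allowed, that leave at most $U$ points. Any randomized α-approximation algorithm for the width on such streams uses at least $(\log U)^{d-6-o(1)}$ bits.*

**Proof.** Suppose $\operatorname{mass}(T)\le\beta$, where $1\le T\le4\alpha$ and $\sigma\le\beta\le e^{-\sqrt L}$. Then $\operatorname{dens}(T,\sqrt\beta)\le\sqrt\beta$. After $O(\log L)$ uses of Lemma 11, the density is at most σ and the threshold is still below $1/(2r)$. Lemmas 12 and 13 now give
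$$\operatorname{mass}(Te^\tau)\le\sigma^{1/200}.\tag{6}$$
Call this an *advance to $T$*. It multiplies Λ by $\sigma^{O(1)}$ and lowers each $a(t)$ by $O(\beta^{0.05})$.

We cannot afford $1/\tau$ advances, so we search. Put
$$R=\lceil L^{\eta/2}\rceil,\qquad\ell_i=R^{-i}\ln(4\alpha),\qquad\beta_i=\exp(-40^i\sqrt L).$$
At the start of phase $i$, we have (6), $Te^{\ell_i}\le4\alpha$, and $\operatorname{mass}(Te^{\ell_i})\ge\beta_i$. By Lemma 4(b), an advance to $T=1$ establishes this for $i=0$.

In phase $i$, as long as $\operatorname{mass}(Te^{\ell_{i+1}})<\beta_{i+1}$, advance to $Te^{\ell_{i+1}}$ and make this the new $T$. This happens fewer than $R$ times. Indeed, $R$ advances would reach the end of the phase's interval while losing only $O(R\beta_i^2)$ of its mass, contradicting (6). When the loop stops, the conditions for phase $i+1$ hold.

After $\lceil4/\eta\rceil$ phases, $\ell_i\le\tau$ but $\beta_i>\sigma^{1/200}$, a contradiction. There are only $O(R)$ advances. They multiply Λ by $\exp(-O(L^{1-\eta/2}))$ in total, so $\Lambda\ge D^{1/4}$ throughout. ◀

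## 5 Applications

The proofs use the algorithm only to detect the outlier in Section 2.2. An ε-kernel does this, since it approximates the width.

Volumes do so too. Without the outlier, the convex hull is the prism spanned by the anchors. The outlier adds a pyramid, which multiplies the volume by at least $1+(3\alpha-1)/(2d)$. Rounding changes either volume by a factor $1\pm o(1)$. By John's theorem, the smallest enclosing ellipsoid and the smallest bounding box of arbitrary orientation have volumes within constant factors of the hull's. Taking α large gives the following.

▶ **Corollary 15.** *Under their respective assumptions, the lower bounds of Theorems 10 and 14 also hold for maintaining an ε-kernel, for any constant $\varepsilon<1$. They hold as well for approximating, to any constant factor, the volume of the convex hull, the minimum bounding box, or the minimum enclosing ellipsoid.*
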